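\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{OB}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ff}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\bg}{\beta_{\mathrm g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title[A lower bound for the search for subgroup TPP triples]{Finding a largest subgroup Triple Product Property triple takes time $|G|^{\Theta(\log|G|)}$\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approach of \textsc{Cohn} and \textsc{Umans} to fast matrix multiplication asks for large triples with the Triple Product Property (TPP) in a finite group $G$. \textsc{Hedtke} and \textsc{Murthy} compute the largest size $\bg(G)$ of a TPP triple of subgroups by a pruned brute-force search. On a multiplication table this takes time $|G|^{\cO(\log|G|)}$.

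We show that, if the Exponential Time Hypothesis holds, only the constant in this exponent can be improved. This remains true if $G$ is a $2$-group of nilpotency class at most $3$ and $\bg(G)$ is only to be approximated within a constant factor. Without any hypothesis, we show that approximating $\bg(G)$ within a constant factor is $\Sigma_2^p$-hard when $G$ is given by a power-commutator presentation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fast Matrix Multiplication and Groups}
\noindent Let $\omega$ be the exponent of matrix multiplication. \textsc{Strassen} \cite{Strassen} proved $\omega<2.81$. In 2003 \textsc{Cohn} and \textsc{Umans} \cite{CU} proposed to bound $\omega$ by carrying out a matrix product inside a group algebra, and with \textsc{Kleinberg} and \textsc{Szegedy} \cite{CKSU} they reached $\omega<2.41$ in this way. The rows and columns are indexed by three subsets of the group. This article is about the case of three subgroups.

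\begin{defi}[subgroup TPP triple, TPP subgroup capacity]
Subgroups $S_1,S_2,S_3$ of a finite group $G$ form a \emph{subgroup TPP triple} if $s_1s_2s_3=1$ with $s_i\in S_i$ forces $s_1=s_2=s_3=1$. The \emph{size} of the triple is $|S_1||S_2||S_3|$. The largest size of such a triple is the \emph{TPP subgroup capacity} $\bg(G)$.
\end{defi}

If $G$ has the character degrees $d_i$, then $\bg(G)^{\omega/3}\le\sum_i d_i^\omega$ by \cite[Thm.~4.1]{CU}. One would therefore like to compute $\bg(G)$ for many groups.

\subsection{Earlier Work on the Search for TPP Triples}
\noindent \textsc{Hedtke} and \textsc{Murthy} \cite[Alg.~6.2]{HM} do so by running through the triples of subgroups. They discard triples with a normal member and triples whose orders or intersections are unsuitable, and they test the others. Every subgroup has a generating set with at most $\log|G|$ elements (logarithms are to base $2$), and one test takes polynomial time. So the search can be carried out in time $|G|^{3\log|G|+\cO(1)}$. The groups in their tables that come closest to a nontrivial bound for $\omega$ are $2$-groups.

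Later \textsc{Hedtke} gave a sharper upper bound for $\bg$ \cite{HedtkeNote} and used subgroup triples as starting points for larger subset triples \cite{HedtkeUp}. \textsc{Murthy} bounded $\bg$ for groups with an abelian normal subgroup of prime index \cite{Murthy25} and for groups of class $2$ \cite{Murthy26}. For subsets there is a faster exhaustive search by \textsc{Hart}, \textsc{Hedtke}, \textsc{M\"uller-Hannemann} and \textsc{Murthy} \cite{HHMM}, and an evolutionary search by \textsc{Xiang}, \textsc{Zhou} and \textsc{Chen} \cite{XZC}.

We know of no earlier lower bound for the cost of computing $\bg$. A large search space does not give one. For example, enumeration finds a smallest generating set of $G$ in time $|G|^{\cO(\log|G|)}$, but \textsc{Lucchini} and \textsc{Thakkar} \cite{LT} solved that problem in polynomial time.

\subsection{The Aim of this Work}
\noindent We show that no such improvement is to be expected for $\bg$. The \emph{Exponential Time Hypothesis} (ETH) of \textsc{Impagliazzo} and \textsc{Paturi} \cite{IP} says that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be decided in time $\cO(2^{\varepsilon N})$. All algorithms in this article are deterministic. An algorithm \emph{approximates $\bg$ within the factor $\gamma$} if it returns a number between $\bg(G)/\gamma$ and $\bg(G)$.

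\begin{theorem}\label{th:main}
Assume ETH. Consider algorithms whose input is the multiplication table of a $2$-group $G$ of nilpotency class at most $3$.
\begin{enumerate}
\item For every $\gamma\ge1$ there is a $c>0$ such that no algorithm with running time $\cO(|G|^{c\log|G|})$ approximates $\bg$ within the factor $\gamma$.
\item No polynomial-time algorithm approximates $\bg$ within a factor $2^{o(\sqrt{\log|G|})}$.
\end{enumerate}
\end{theorem}

Systems like \textsf{GAP} store a $2$-group by a power-commutator presentation, whose length is polynomial in $\log|G|$. For this input we obtain the following.

\begin{theorem}\label{th:pc}
Let $0<\varepsilon<1$. For $2$-groups $G$ of class at most $3$, given by consistent power-commutator presentations, it is $\Sigma_2^p$-hard to approximate $\bg$ within the factor $2^{(\log|G|)^{1-\varepsilon}}$.
\end{theorem}

For theorem~\ref{th:main} we turn a formula with $L$ clauses into a group of order $2^{\cO(\sqrt L)}$. Reductions of this scale are familiar from limited nondeterminism, see \cite{PY}. An assignment becomes a linear map $\ell$ between spaces of dimension $\cO(\sqrt L)$. It satisfies the formula iff $q+\ell$ has no nontrivial zero, where $q$ is a quadratic map built from the formula. This in turn is the TPP for three subgroups of a group $H$ of \textsc{Heisenberg} type. The link between anisotropic quadratic forms and the TPP is due to \textsc{Cohn} and \textsc{Umans} \cite{CU}; see also \cite[Prop.~2.19]{Murthy26}.

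The difficulty is that $\bg$ is a maximum over \emph{all} triples of subgroups, and most of them have nothing to do with the formula. We enlarge $H$ twice to control them. A group $R$ with very rigid TPP triples (section~\ref{sec:R}) assigns a role to each member of a large triple. A module $M$ (section~\ref{sec:G}) then makes it unprofitable for a member to change the equations. Section~\ref{sec:SAT} encodes the formulas, and section~\ref{sec:final} completes the proofs.

\section{Basic Concepts}\label{sec:basic}
\noindent In this section we collect our tools. Vector spaces, dimensions and linear maps are over $\ff_2$ unless another field is named. Indices of triples are read modulo $3$, and $[g,h]=g^{-1}h^{-1}gh$. The TPP is preserved if we permute the members \cite[Lem.~2.1]{CU} or replace them by subgroups. A map $q$ is \emph{quadratic} if its coordinates are polynomials of degree at most $2$ without constant term. Its \emph{polar map} $b(w,w')=q(w+w')+q(w)+q(w')$ is bilinear and symmetric, and $b(w,w)=0$.

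\begin{lemma}\textup{\cite{IPZ,Tovey}}\label{lem:ETH}
Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs in at most three clauses. Under ETH there is an $\varepsilon_0>0$ such that the satisfiability of sparse formulas with $L$ clauses cannot be decided in time $\cO(2^{\varepsilon_0L})$.
\end{lemma}

\begin{lemma}[\textsc{Chevalley--Warning}]\label{lem:CW}
If $0$ is the only zero of a quadratic map $\ff_2^d\to\ff_2^r$, then $d\le2r$.
\end{lemma}

We need an analogue of this lemma for TPP triples. Its proof uses the filtration of a modular group algebra from \textsc{Jennings} \cite{Jennings} and \textsc{Lazard} \cite{Lazard}. Such filtrations were applied to the framework of \textsc{Cohn} and \textsc{Umans}, through the slice rank, in \cite{BCCGU}.

\begin{lemma}\label{lem:weight}
Let $Y\le K$ be normal subgroups of a finite $2$-group $\Gamma$. Assume that $Y$, $K/Y$ and $\Gamma/K$ are elementary abelian, that $Y$ is central and that $[\Gamma,K]\le Y$. For $X\le\Gamma$ put
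\[
d(X):=\log|X|+\log|X\cap K|+2\log|X\cap Y|.
\]
Then every subgroup TPP triple $(X_1,X_2,X_3)$ of $\Gamma$ fulfills $d(X_1)+d(X_2)+d(X_3)\le d(\Gamma)$.
\end{lemma}

\begin{proof}
Give the elements of $\Gamma\setminus K$, $K\setminus Y$ and $Y\setminus\{1\}$ the weights $1$, $2$ and $4$, and put $\wt(1)=\infty$. The assumptions give $\wt([g,h])\ge\wt(g)+\wt(h)$ and $\wt(g^2)\ge2\wt(g)$. Let $J_a\subseteq\ff_2\Gamma$ be the span of the products $(g_1+1)\cdots(g_r+1)$ with $r\ge0$ and total weight at least $a$. Then $J_aJ_{a'}\subseteq J_{a+a'}$ and $J_{4r}\subseteq J_1^r$. The augmentation ideal $J_1$ is nilpotent, so $J_a=0$ for large $a$.

Lift bases of $\Gamma/K$, $K/Y$ and $Y$ to elements $g_1,\dots,g_r$. Their weights add up to $d(\Gamma)$. Let $\xi_k$ be the class of $g_k+1$ in degree $\wt(g_k)$ of the graded algebra $\bigoplus_aJ_a/J_{a+1}$. We use the identities
\begin{gather*}
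gh+1=(g+1)+(h+1)+(g+1)(h+1),\\
(g+1)(h+1)+(h+1)(g+1)=hg\,([g,h]+1),\qquad (g+1)^2=g^2+1.
\end{gather*}
By the first one, the class of $g+1$ in degree $a\le\wt(g)$ is a linear combination of the $\xi_k$. So the $\xi_k$ generate the graded algebra. By the other two, $\xi_k\xi_l+\xi_l\xi_k$ and $\xi_k^2$ are linear combinations of the generators. By induction on the length of a monomial, the algebra is spanned by the $\xi_1^{e_1}\cdots\xi_r^{e_r}$ with $e_k\in\{0,1\}$. These have degree at most $d(\Gamma)$. Hence $J_a=J_{a+1}$, and so $J_a=0$, for all $a>d(\Gamma)$.

For $X\le\Gamma$ lift bases of $X/(X\cap K)$, $(X\cap K)/(X\cap Y)$ and $X\cap Y$ to $x_1,\dots,x_p\in X$. Then $\hat X:=\sum_{x\in X}x=(x_1+1)\cdots(x_p+1)$ lies in $J_{d(X)}$. By the TPP the identity has coefficient $1$ in $\hat X_1\hat X_2\hat X_3$. So this product is a nonzero element of $J_{d(X_1)+d(X_2)+d(X_3)}$.
\end{proof}

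The case $\Gamma=K$ reads as follows.

\begin{OB}\label{ob:class2}
Let $Y$ be a central subgroup of $K$ such that $Y$ and $K/Y$ are elementary abelian $2$-groups. Then every subgroup TPP triple of $K$ fulfills
\[
\sum\nolimits_i\log|X_i|+\sum\nolimits_i\log|X_i\cap Y|\le\log|K|+\log|Y|.
\]
\end{OB}

\section{A Group with Rigid TPP Triples}\label{sec:R}
\noindent In this section we construct a group in which all nearly maximal subgroup TPP triples can be described. Let $F=\ff_{2^m}$ and $E=\ff_{2^{2m}}$. We write $\bar a$ for the conjugate of $a\in E$ over $F$, $\Tr a=a+\bar a$ for its trace, and $v^*$ for a conjugate transpose. Let $V=E^2$, and let $Y$ be the $F$-space of Hermitian $(2\times2)$ matrices over $E$. Fix $\theta\in E$ with $\Tr\theta=1$. The set $R:=V\times Y$ with the product
\[
(v,y)(v',y')=(v+v',\;y+y'+\theta\,vv'^*+\bar\theta\,v'v^*)
\]
is a group of order $2^{8m}$ with the central subgroup $Y$. We have
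\[
(v,y)^2=vv^*\qquad\text{and}\qquad[(v,y),(v',y')]=\{v,v'\}:=vv'^*+v'v^*.
\]

A \emph{line} is a one-dimensional $E$-subspace $\Lambda=Ee$ of $V$. We put $N_\Lambda:=F\,ee^*\le Y$. Different lines have different $N_\Lambda$, and $\Lambda\times N_\Lambda$ is a subgroup of order $2^{3m}$. For $0\ne v\in\Lambda$ and $v'\in V$ we have
\begin{equation}\label{eq:line}
\{v,v'\}\in N_\Lambda\iff v'\in\Lambda.
\end{equation}
Indeed, after a change of basis $v=(1,0)^T$, and then the off-diagonal entries of $\{v,v'\}$ are the second coordinate of $v'$ and its conjugate.

Let $e_1=(1,0)^T$, $e_2=(0,1)^T$ and $e_3=(1,1)^T$. Put $L_i:=Ee_i$, $N_i:=N_{L_i}$ and $R_i:=L_i\times N_i$. The sum $N_1+N_2+N_3$ is direct, and its matrices have entries in $F$.

\begin{lemma}\label{lem:RTPP}
$(R_1,R_2,R_3)$ is a subgroup TPP triple of $R$ of size $2^{9m}$.
\end{lemma}

\begin{proof}
Let $(v_1,y_1)(v_2,y_2)(v_3,y_3)=1$ with $(v_i,y_i)\in R_i$. Then $v_i=ae_i$ for a common $a\in E$. Modulo $F$, the upper right entry of the matrix part of the product is $\theta a\bar a$. Since $\theta\notin F$, we get $a=0$. Then $y_1+y_2+y_3=0$, and so all $y_i$ vanish.
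\end{proof}

\begin{lemma}\label{lem:rigid}
Let $m\ge6\delta>0$, and let $(X_1,X_2,X_3)$ be a subgroup TPP triple of $R$ of size at least $2^{9m-\delta}$. Then there are three distinct lines $\Lambda_i$ such that
\begin{enumerate}
\item the image of $X_i$ in $V$ is a subspace of codimension at most $2\delta$ in $\Lambda_i$,
\item $N_{\Lambda_i}$ is a subspace of codimension at most $\delta$ in $X_i\cap Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_i$ be the image of $X_i$ in $V$. Put $d_i=\dim V_i$, $s_i=\dim(X_i\cap Y)$, $d=\sum d_i$ and $s=\sum s_i$. We have $d+s\ge9m-\delta$, and $d+2s\le12m$ by observation~\ref{ob:class2}. Therefore
\begin{equation}\label{eq:ds}
s\le3m+\delta,\qquad d\ge6m-2\delta,\qquad\sum\nolimits_i(s_i-d_i/2)\le2\delta.
\end{equation}
The space $X_i\cap Y$ contains $vv^*$ and $\{v,v'\}$ for all $v,v'\in V_i$. Because $vv^*=0$ only for $v=0$, lemma~\ref{lem:CW} gives $s_i\ge d_i/2$.

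Assume that $V_i$ is not contained in a line. Then it meets two lines nontrivially, and one of them, say $\Lambda$, has $k:=\dim(V_i\cap\Lambda)\le d_i/2$. By \eqref{eq:line} the image of $X_i\cap Y$ in $Y/N_\Lambda$ has dimension at least $d_i-k$. By lemma~\ref{lem:CW}, applied on $V_i\cap\Lambda$, we have $\dim(X_i\cap N_\Lambda)\ge k/2$. So $s_i\ge d_i-k/2\ge3d_i/4$, and \eqref{eq:ds} gives $d_i\le8\delta\le2m$. Thus all three dimensions are at most $2m$, and $d\le4m+8\delta<6m-2\delta$. This is a contradiction.

So each $V_i$ lies in a line $\Lambda_i=Ee$, and $d_i\ge d-4m\ge2m-2\delta>m$. The norms $a\bar a$ with $ae\in V_i$ span $F$. Otherwise they are killed by a nonzero linear form $\mu\colon F\to\ff_2$, and then these $a$ form a totally isotropic subspace of dimension greater than $m$ for the nondegenerate form $\mu(\Tr(a\bar a'))$ on $E$. Hence $N_{\Lambda_i}\le X_i$. The $X_i$ meet trivially, so the lines are distinct. Finally $s_i\le s-2m\le m+\delta$.
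\end{proof}

\section{From Quadratic Systems to Groups}\label{sec:G}
\noindent In this section we translate a problem about quadratic maps into a problem about $\bg$.

\begin{defi}[system]
Let $t\ge1$. A \emph{$t$-system} consists of spaces $W$ and $Z=Z_0\oplus Z_1\oplus\dots\oplus Z_t$ with $\dim W\ge\dim Z+t$, subspaces $U_1,\dots,U_t\le W$, and a quadratic map $q\colon W\to Z$ whose polar map $b$ takes its values in $Z_0$. Its \emph{length} is $n:=\dim W+\sum_\tau\codim U_\tau$.

A linear map $\ell\colon W\to Z$ is \emph{free} if its $Z_0$-component is zero and its $Z_\tau$-component vanishes on $U_\tau$ for all $\tau\ge1$. It is \emph{admissible} if it is the sum of a free map and a map $b(\cdot,c)$ with $c\in W$. The system is
\begin{itemize}
\item \emph{solvable} if there is a free $\ell$ such that $0$ is the only zero of $q+\ell$,
\item \emph{obstructed} if for every admissible $\ell$ the map $q+\ell$ vanishes on some subspace of dimension $t$.
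\end{itemize}
\end{defi}

\begin{theorem}\label{th:transfer}
Every $t$-system of length $n$ gives rise to a $2$-group $G$ of class at most $3$ with $n\le\log|G|=\cO(n)$, and to a number $B$, such that
\begin{enumerate}
\item $\bg(G)\ge B$ if the system is solvable,
\item $\bg(G)\le2^{-t/6}B$ if the system is obstructed.
\end{enumerate}
The number $B$ and a consistent power-commutator presentation of $G$ can be computed in time $n^{\cO(1)}$, and the multiplication table in time $2^{\cO(n)}$. All implied constants are absolute.
\end{theorem}

\subsection{The Construction}
\noindent\emph{The group $H$.} Let $H:=W\times W\times Z$ with the product
\[
(x,y,z)(x',y',z')=(x+x',\;y+y',\;z+z'+b(x,y')).
\]
We regard $Z$ as a central subgroup. Define homomorphisms $\pi_i\colon H\to W$ and maps $\zeta_i\colon H\to Z$ by
\begin{align*}
\pi_1&=y,&\pi_2&=x,&\pi_3&=x+y,\\
\zeta_1&=z,&\zeta_2&=z+b(x,y)+q(x),&\zeta_3&=z+q(x)+q(x+y).
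\end{align*}
Expanding both sides shows that, for $g,h\in H$,
\begin{equation}\label{eq:zeta}
\zeta_i(gh)=\zeta_i(g)+\zeta_i(h)+b(\pi_{i+1}(g),\pi_i(h)).
\end{equation}
Put $h_1(w,z):=(w,0,z)$, $h_2(w,z):=(0,w,z)$ and $h_3(w,z):=(w,w,z+q(w))$. Each $h_i$ is an isomorphism from $W\times Z$ onto $\ker\pi_i$. On $h_i(w,z)$ the maps $\pi_{i+1}$ and $\zeta_i$ take the values $w$ and $z$. Furthermore
\begin{equation}\label{eq:prod}
h_1(w_1,z_1)h_2(w_2,z_2)h_3(w_3,z_3)=1\iff w_1=w_2=w_3\text{ and }q(w_1)=z_1+z_2+z_3.
\end{equation}

\medskip\noindent\emph{The module $M$.} We view the dual $Z_\tau^*$ as the space of linear forms on $Z$ that vanish on the other summands. A \emph{slot} is an index $\nu=(i,\tau,e)$ with $i\in\{1,2,3\}$, $0\le\tau\le t$ and $e\in\{1,2\}$. We call $i$ its \emph{type}. To each slot belongs a space of functions $H\to\ff_2$:
\begin{align*}
M_{(i,0,e)}&:=\{\alpha\circ\zeta_i+\eta\circ\pi_i+\epsilon\;:\;\alpha\in Z_0^*,\ \eta\in W^*,\ \epsilon\in\ff_2\},\\
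M_{(i,\tau,e)}&:=\{\alpha\circ\zeta_i+\eta\circ\pi_{i+1}+\epsilon\;:\;\alpha\in Z_\tau^*,\ \eta\in U_\tau^\perp,\ \epsilon\in\ff_2\}\qquad(\tau\ge1).
\end{align*}
The function determines $\alpha$, $\eta$ and $\epsilon$. By \eqref{eq:zeta} these spaces are invariant under left translation by $H$, and translation does not change $\alpha$. Let $M:=\bigoplus_\nu M_\nu$ be their external direct sum, and let $G_0:=M\rtimes H$.

For $f\in M$ we write $\alpha_\nu,\eta_\nu$ for the parameters of its components. The map $f\mapsto\alpha(f):=(\alpha_\nu)_\nu$ sends $M$ onto $A=A_1\oplus A_2\oplus A_3$, where $A_i\cong Z^*\oplus Z^*$ collects the slots of type $i$. Let $M'$ be its kernel. Let $C=C_1\oplus C_2\oplus C_3\le M'$ consist of the tuples of constant functions, again sorted by type. Then $C$ is central in $G_0$, we have $[M',G_0]\le C$, and $G_0/M'=A\times H$.

Let $g\in G_0$ have the image $h=h_i(w,z)$ in $H$, and let $f\in M$. Because $h^2=1$, the commutator $[f,g]\in M'$ is the tuple of functions $f(h\,\cdot)+f$. By \eqref{eq:zeta} its components are
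\begin{equation}\label{eq:comm}
[f,g]_\nu=\begin{cases}
\alpha_\nu(z)+\alpha_\nu(b(w,\pi_i(\cdot)))&\text{if }\nu=(i,0,e),\\
\alpha_\nu(z)+\eta_\nu(w)&\text{if }\nu=(i,\tau,e),\ \tau\ge1.
\end{cases}
\end{equation}
In every slot with $\alpha_\nu=0$, of whatever type, the component is constant.

\medskip\noindent\emph{The group $G$.} Put $\delta:=2\log|G_0|$ and $m:=6\delta$, and let $R$ be the group from section~\ref{sec:R}. The subgroup
\[
G_i:=\{fh\in G_0\;:\;\alpha(f)\in A_i,\ \pi_i(h)=0\}\qquad(i=1,2,3)
\]
is normal in $G_0$ with an elementary abelian quotient of rank at most $m$. Choose a homomorphism $\chi_i\colon G_0\to(F,+)$ with kernel $G_i$. Choose $E$-linear maps $p_i\colon V\to E$ with kernel $L_i$. For $g\in G_0$ and $v\in V$ put
\[
\varphi_g(v):=\sum_{k=1}^3\chi_k(g)\,\bigl(\Tr p_{k+2}(v)\bigr)^{2^k}\,e_{k+1}e_{k+1}^*\in Y.
\]
This is additive in $g$ and in $v$. So $(v,y)\mapsto(v,y+\varphi_g(v))$ defines an action of $G_0$ on $R$ by automorphisms. It fixes $Y$ pointwise, and $M'$ and $Z$ act trivially. Note that
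\begin{equation}\label{eq:phi}
\varphi_g(L_i)\subseteq N_i\qquad\text{for }g\in G_i,
\end{equation}
because on $L_i$ the terms $k=i$ and $k=i+1$ vanish and the remaining term lies in $N_i$.

Choose injective linear maps $C_i\to N_{i+1}$. Together they embed $C$ into $Y$. Let $G$ be the quotient of $R\rtimes G_0$ in which the central subgroup $C$ is identified with its image. Then $G=RG_0$ and $R\cap G_0=C$. We define
\[
K:=RM'\qquad\text{and}\qquad B:=2^m\,|G|\,|W|/|Z|.
\]
The subgroup $Y$ is central in $G$, the group $K/Y\cong V\times M'/C$ is elementary abelian, and $G/K=A\times H$. We also have $[G,G]\le KZ$ and $[G,KZ]\le Y$. So $G$ has class at most $3$.

From $\dim M=6(\dim Z+n+t+1)$ and $\dim Z+t\le\dim W\le n$ we get $n\le\log|G|=\cO(n)$. The formulas above multiply two elements in time $n^{\cO(1)}$. The series $G\ge KZ\ge K\ge Y\ge1$ is central, and its factors are vector spaces with explicit coordinates. Lifting their bases, and expressing squares and commutators layer by layer, yields a consistent power-commutator presentation. It remains to prove the two bounds of theorem~\ref{th:transfer}.

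\subsection{Solvable Systems}
\begin{proof}[Proof of theorem~\ref{th:transfer}\,(1)]
Let $\ell$ be a free map such that $0$ is the only zero of $q+\ell$. Put $\ell_1:=\ell$, $\ell_2:=\ell_3:=0$ and $H_i:=\{h_i(w,\ell_i(w)):w\in W\}$. Let $M^{(i)}\le M$ be the direct sum of the following spaces, for $e=1,2$ and $\tau\ge1$:
\begin{itemize}
\item the functions with $\epsilon=0$ in the slot $(i,0,e)$,
\item the functions $\alpha\circ\zeta_i+\alpha\circ\ell_i\circ\pi_{i+1}$ with $\alpha\in Z_\tau^*$ in the slot $(i,\tau,e)$,
\item the functions $\eta\circ\pi_i$ with $\eta\in U_\tau^\perp$ in the slot $(i-1,\tau,e)$.
\end{itemize}
The functions of the second kind lie in their slot because $\ell_i$ is free. Slot by slot we see that $M=M^{(1)}\oplus M^{(2)}\oplus M^{(3)}\oplus C$.

By \eqref{eq:comm} the group $H_i$ preserves the spaces of the first kind, because $\ell_i$ has no $Z_0$-component. It fixes the functions of the other two kinds. So $M^{(i)}H_i$ is a subgroup of $G_i$ that meets $C$ trivially. By \eqref{eq:phi} it normalizes $R_i$. Hence $S_i:=R_iM^{(i)}H_i$ is a subgroup of $G$, and
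\[
|S_1||S_2||S_3|=2^{9m}\,|M/C|\,|W|^3=B.
\]

Let $s_1s_2s_3=1$ with $s_i\in S_i$. We project to $H$. By \eqref{eq:prod} the images of the $s_i$ have a common parameter $w$ with $q(w)+\ell(w)=0$. So $w=0$ and $s_i\in R_iM^{(i)}$. Next we project to $RM/R=M/C$ and find $s_i\in R_i$. Now lemma~\ref{lem:RTPP} gives $s_1=s_2=s_3=1$.
\end{proof}

\subsection{Obstructed Systems}
\noindent In this subsection $(S_1,S_2,S_3)$ is a subgroup TPP triple of $G$ of size $2^{-j}B$, where $j<t/6$ is an integer. We will show that the system is not obstructed. Let $\bar S_i$ be the image of $S_i$ in $G/K=A\times H$. Define $j_0,\dots,j_3$ by
\[
\prod\nolimits_i|S_i\cap K|=2^{m-j_0}|K|\qquad\text{and}\qquad|\bar S_i|=2^{-j_i}|W||Z|^2.
\]
Because $|G/K|=|W|^2|Z|^7$, we have $j=j_0+j_1+j_2+j_3$.

\begin{lemma}\label{lem:roles}
We have $j_0\ge0$. After a permutation of the triple, $N_i\le S_i\le(L_i\times Y)\,G_i$ holds for $i=1,2,3$.
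\end{lemma}

\begin{proof}
Since $|W|\ge2^t|Z|$, the triple has size at least $2^m|G|$. Therefore
\[
\prod\nolimits_i|S_i\cap R|\ge2^m|G|/[G:R]^3\ge2^{9m-\delta}.
\]
Lemma~\ref{lem:rigid} for the groups $S_i\cap R$ gives distinct lines $\Lambda_i$ with $N_{\Lambda_i}\le S_i$. In particular $\sum_i\log|S_i\cap Y|\ge3m$. Observation~\ref{ob:class2} for the groups $S_i\cap K$ now gives $j_0\ge0$.

Fix $i$ and write $\Lambda=\Lambda_i$. Let $s=(v_0,y_0)g\in S_i$ with $g\in G_0$. The commutator of $s$ with an element $(v,y)\in S_i\cap R$ is
\[
\psi(v):=\{v,v_0\}+\varphi_g(v),
\]
and it lies in $S_i\cap Y$. By the two codimension bounds of lemma~\ref{lem:rigid}, the linear map $\psi\colon\Lambda\to Y/N_\Lambda$ has rank at most $3\delta$. Let $v\in\Lambda$, and let $\mu\colon Y/N_\Lambda\to F$ be $F$-linear. For $\xi\in F$ we have
\[
\mu(\psi(\xi v))=\xi\,\mu(\{v,v_0\})+\sum_{k=1}^3\xi^{2^k}\chi_k(g)\bigl(\Tr p_{k+2}(v)\bigr)^{2^k}\mu(e_{k+1}e_{k+1}^*).
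\]
This polynomial in $\xi$ has degree at most $8$ and at least $2^{m-3\delta}>8$ roots. So its four coefficients vanish, for all $v$ and $\mu$. The first coefficient and \eqref{eq:line} give $v_0\in\Lambda$. If $\Lambda\notin\{L_{k+1},L_{k+2}\}$, we can choose $v$ and $\mu$ with $\Tr p_{k+2}(v)\ne0$ and $\mu(e_{k+1}e_{k+1}^*)\ne0$. In this case $\chi_k(g)=0$.

So if $\Lambda_i=L_k$, then $S_i\le(L_k\times Y)G_k$, and $|\bar S_i|\le|A_k||\ker\pi_k|=|W||Z|^3$. If $\Lambda_i$ is none of the $L_k$, then $S_i\le R(G_1\cap G_2\cap G_3)$, and $|\bar S_i|\le|Z|$. If the second case occurs for some $i$, then
\[
\prod\nolimits_i|\bar S_i|\le|W|^2|Z|^7\le2^{-t}|W|^3|Z|^6,
\]
and $j\ge t$. This is excluded. So the three lines are $L_1,L_2,L_3$ in some order.
\end{proof}

We keep this order. The next lemma says that $\bar S_i$ contains most of the graph of an admissible map.

\begin{lemma}\label{lem:graph}
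For each $i$ there are an admissible map $\ell_i$ and a subspace $W_i\le W$ of codimension at most $6j_i$ such that $h_i(w,\ell_i(w))\in\bar S_i$ for all $w\in W_i$.
\end{lemma}

\begin{proof}
Put $T:=RS_i\cap G_0\le G_i$. Its image in $A\times H$ is $\bar S_i$. We use two facts.
\begin{enumerate}
\item[(*)] $[T,T]\le S_i$.
\item[(**)] Every element of $S_i\cap C$ is zero in all slots of type $i$.
\end{enumerate}
For (*), note that $L_i\times Y$ is central modulo $N_i$ in the group $(L_i\times Y)G_i$, by \eqref{eq:line} and \eqref{eq:phi}. So the commutator of two elements $rg$ and $r'g'$ of $S_i$ differs from $[g,g']$ by an element of $N_i\le S_i$. For (**), let $c_1+c_2+c_3\in S_i$ with $c_k\in C_k\le N_{k+1}\le S_{k+1}$. Then $c_i+c_{i+1}\in S_i$, $c_i\in S_{i+1}$ and $c_{i+1}\in S_{i+2}$. These three elements add up to zero, so the TPP gives $c_i=0$.

\emph{Step 1: a dimension count.} We know that $\bar S_i$ is a subspace of $A_i\times\ker\pi_i\cong A_i\times W\times Z$. Let $A':=\bar S_i\cap A_i$ have codimension $a$ in $A_i$. Let the projection of $\bar S_i$ to $W$ have codimension $a'$. Let $Z'$ be the space of all $z$ such that $(\alpha,h_i(0,z))\in\bar S_i$ for some $\alpha$. Then $j_i=a+a'-\dim Z'$.

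Every element of $A'$ equals $\alpha(f)$ for some $f\in T\cap M$. Let $z\in Z'$, and let $g\in T$ have the image $h_i(0,z)$ in $H$. By \eqref{eq:comm} and (*) we have $[f,g]\in S_i\cap C$. By (**), $\alpha_\nu(z)=0$ in all slots of type $i$. So both components of any element of $A'\le Z^*\oplus Z^*$ annihilate $Z'$, which gives $a\ge2\dim Z'$. (This is the reason for the two values of $e$.) We conclude that
\begin{equation}\label{eq:ji}
j_i\ge a/2+a'.
\end{equation}
Choose a linear section $w\mapsto(\sigma(w),h_i(w,\lambda(w)))\in\bar S_i$ over the projection of $\bar S_i$ to $W$. The $w$ with $\sigma(w)\in A'$ form a subspace $W'\le W$ of codimension at most $a+a'$. For $w\in W'$ we have $h_i(w,\lambda(w))\in\bar S_i$, and we let $g_w\in T$ be a preimage. Let $\lambda_\tau\colon W'\to Z_\tau$ be the components of $\lambda$.

\emph{Step 2: the component $\lambda_0$.} By (**), the linear form on $C$ that reads the slot $(i,0,1)$ vanishes on $S_i\cap C$. So it extends to a linear form $\Theta$ on $M'$ that vanishes on $S_i\cap M'$. On the functions $\eta\circ\pi_i+\epsilon$ in this slot, $\Theta$ has the form $\eta(c)+\epsilon$ with a fixed $c\in W$.

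Let $D_0$ consist of the $\alpha\in Z_0^*$ that, placed in the slot $(i,0,1)$ with zeros elsewhere, lie in $A'$. Its codimension in $Z_0^*$ is at most $a$. Let $f\in T\cap M$ lie over such an $\alpha$, and let $w\in W'$. In all other slots $[f,g_w]$ is constant, and $\Theta$ vanishes on these constants. So (*) and \eqref{eq:comm} give
\[
0=\Theta([f,g_w])=\alpha\bigl(\lambda_0(w)+b(w,c)\bigr).
\]
Thus $\lambda_0+b(\cdot,c)$ maps $W'$ into $D_0^\perp\le Z_0$, and has rank at most $a$.

\emph{Step 3: the other components.} Let $D$ consist of the tuples $(\alpha_1,\dots,\alpha_t)\in\bigoplus_{\tau\ge1}Z_\tau^*$ that, placed in the slots $(i,\tau,1)$ with zeros elsewhere, lie in $A'$. Let $D_\tau$ be its projection to $Z_\tau^*$, with annihilator $D_\tau^\perp\le Z_\tau$. Then $\sum_{\tau\ge1}\dim D_\tau^\perp\le\codim D\le a$.

If $f\in T\cap M$ lies over a tuple in $D$, then $[f,g_w]\in S_i\cap C$. By (**) and \eqref{eq:comm}, $\alpha_\tau(\lambda_\tau(w))=\eta_{(i,\tau,1)}(w)$, which is zero for $w\in U_\tau$. So $\lambda_\tau$ maps $W'\cap U_\tau$ into $D_\tau^\perp$. Write $\lambda_\tau=\lambda_\tau'+\lambda_\tau''$, where $\lambda_\tau''$ has values in $D_\tau^\perp$ and $\lambda_\tau'$ in a complement. Then $\lambda_\tau'$ vanishes on $W'\cap U_\tau$. We extend it to a linear map $W\to Z_\tau$ that vanishes on $U_\tau$.

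Now $\ell_i:=b(\cdot,c)+\sum_{\tau\ge1}\lambda_\tau'$ is admissible, and $\lambda+\ell_i$ has rank at most $2a$ on $W'$. Its kernel $W_i$ has codimension at most $3a+a'$ in $W$. By \eqref{eq:ji} this is at most $6j_i$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:transfer}\,(2)]
Assume that the system is obstructed and that a triple as above exists. The map $\ell:=\ell_1+\ell_2+\ell_3$ from lemma~\ref{lem:graph} is admissible. So $q+\ell$ vanishes on a subspace of dimension $t$. Let $P$ be its intersection with $W_1\cap W_2\cap W_3$. Then
\[
p:=\dim P\ge t-6(j_1+j_2+j_3).
\]
Put $P_i:=\{h_i(w,\ell_i(w)):w\in P\}\le\bar S_i$. The polar map $b$ of $q+\ell$ vanishes on $P\times P$. Hence $P_1$ and $P_2$ commute, and $P_1P_2$ is elementary abelian of order $2^{2p}$. By \eqref{eq:prod} it contains $P_3$.

Let $\Gamma$ be the preimage of $P_1P_2$ in $G$, and let $X_i$ be the preimage of $P_i$ in $S_i$. Lemma~\ref{lem:weight} applies to $Y\le K\le\Gamma$ and the TPP triple $(X_1,X_2,X_3)$. It says that
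\[
3p+2\sum\nolimits_i\log|S_i\cap K|+2\sum\nolimits_i\log|S_i\cap Y|\le2p+2\log|K|+8m.
\]
The first sum equals $m-j_0+\log|K|$, and the second is at least $3m$. So $p\le2j_0$. Altogether $t\le2j_0+6(j_1+j_2+j_3)\le6j$, which contradicts $j<t/6$.
\end{proof}

\section{From Formulas to Quadratic Systems}\label{sec:SAT}
\noindent In this section we produce the systems to which theorem~\ref{th:transfer} is applied. We go through a simpler problem.

\begin{defi}[good matrix]
A \emph{matrix problem} in $N$ variables consists of a quadratic map $q_0\colon\ff_2^N\to\ff_2^r$ and linear maps $u\colon\ff_2^N\to\ff_2^s$ and $x\colon\ff_2^N\to\ff_2^k$, where $r+k<3N$. A matrix $X\in\ff_2^{k\times s}$ is \emph{good} if the equations
\[
q_0(w)=0,\qquad x(w)=Xu(w)
\]
have only the solution $w=0$.
\end{defi}

\begin{lemma}\label{lem:system}
From a matrix problem in $N$ variables and a number $t\ge1$ one can compute, in time polynomial in the input and $t$, a $t$-system of length between $5tN$ and $6tN$. It is solvable if a good matrix exists, and obstructed otherwise.
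\end{lemma}

\begin{proof}
We have to make the summand $b(\cdot,c)$ of an admissible map useless. For this we use the quadratic map $\rho\colon\ff_2\times\ff_4^2\to\ff_2^2$ given by
\[
\rho(\xi,v_1,v_2):=\bigl(v_1^3+\xi(v_2+v_2^2),\;v_2^3+\xi(v_1+v_1^2)\bigr).
\]
On $\ff_4$ the pair $(v^3,v+v^2)$ takes the values $(0,0)$ and $(1,0)$ once and the value $(1,1)$ twice. So the fibres of $\rho(0,\cdot)$ have the sizes $1,3,3,9$, where the first is the fibre $\{0\}$ over $0$. The fibres of $\rho(1,\cdot)$ have the sizes $5,3,3,5$. In particular:
\begin{equation}\label{eq:rho}
\text{for }(\xi,v)\ne(0,0)\text{ there is a }v'\ne v\text{ with }\rho(\xi,v')=\rho(\xi,v).
\end{equation}

Attach a new variable $v^{(l)}\in\ff_4^2$ to each coordinate $w_l$ of $\ff_2^N$. On the resulting space of dimension $5N$ define
\[
q_1(w,v):=\bigl(q_0(w),\ \rho(w_1,v^{(1)}),\dots,\rho(w_N,v^{(N)}),\ x(w)\bigr).
\]
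Its target has dimension $r+2N+k<5N$. Let $q\colon W\to Z$ be the direct sum of $t$ copies of $q_1$. Let $Z_\tau$ be the target of $x$ in the $\tau$th copy, and let $Z_0$ collect all other coordinates. Let $U_\tau\le W$ be defined by $u=0$ in the $\tau$th copy. This is a $t$-system of the stated length. For an admissible $\ell$, the map $q+\ell$ is a direct sum of $t$ maps of the form
\begin{equation}\label{eq:copy}
(w,v)\mapsto q_1((w,v)+c)+q_1(c)+(0,\dots,0,Xu(w)),
\end{equation}
each with its own $c$ and $X$. The free maps are obtained by taking $c=0$ in all copies.

If $X$ is good and $c=0$, then a zero of \eqref{eq:copy} has $w=0$, and so $v=0$. Hence the system is solvable if a good matrix exists.

Now assume that no matrix is good. We claim that \eqref{eq:copy} always has a nontrivial zero. For $c=0$ we take $(w,0)$, where $w\ne0$ shows that $X$ is not good. For $c\ne0$ some pair of coordinates $(w_l,v^{(l)})$ of $c$ is nonzero. By \eqref{eq:rho} we can change $v^{(l)}$ alone without changing $q_1(c)$, and the difference is a zero with $w=0$. One such zero from each copy spans a subspace of dimension $t$ on which $q+\ell$ vanishes.
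\end{proof}

In the next lemma the matrix stores about $L$ truth values, while a violated constraint can be exhibited with only $\cO(\sqrt L)$ variables.

\begin{lemma}\label{lem:SAT}
From a sparse formula with $L\geq 1$ clauses one can compute in polynomial time a matrix problem in $33\lceil\sqrt L\rceil$ variables that has a good matrix iff the formula is satisfiable.
\end{lemma}

\begin{proof}
Put $s:=\lceil\sqrt L\rceil$ and $k:=9s$. Split the clauses into $s$ blocks of at most $s$ clauses. A variable shares a block with fewer than $9s$ other variables. So we can greedily colour the variables with $k$ colours such that the variables of any block have distinct colours. A vector $x\in\ff_2^k$ then defines an assignment for each block: a variable of colour $\kappa$ gets the value $x_\kappa$.

Let $\lambda_{a,c,l}(x)$ be the value of the $l$th literal of the $c$th clause of block $a$. This is an affine function of $x$. We repeat literals in short clauses, and we put $\lambda_{a,c,l}=1$ if the clause does not exist. Let $I_\kappa$ be the set of pairs $(a,a')$ of distinct blocks that share a variable of colour $\kappa$. The formula is satisfiable iff there is a matrix $X\in\ff_2^{k\times s}$ such that
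\begin{enumerate}
\item[(i)] for every $a$, the $a$th column of $X$ satisfies block $a$,
\item[(ii)] $X_{\kappa a}=X_{\kappa a'}$ for all $\kappa$ and all $(a,a')\in I_\kappa$.
\end{enumerate}

We use the $33s$ variables $u',u'',z\in\ff_2^s$, $y\in\ff_2^{s\times3}$ and $x,y',z'\in\ff_2^k$, and we put $u:=u'+u''$. The map $q_0$ consists of the following equations, for $1\le a,c\le s$, $1\le l\le3$ and $1\le\kappa\le k$:
\begin{align*}
u'_a(u'_1+\dots+u'_{a-1})&=0,&u''_a(u''_1+\dots+u''_{a-1})&=0,\\
y_{c,l}+\sum\nolimits_au'_a(1+\lambda_{a,c,l}(x))&=0,&y'_\kappa+\sum\nolimits_{(a,a')\in I_\kappa}u'_au''_{a'}&=0,\\
z_c(1+y_{c,l})&=0,&z'_\kappa(1+y'_\kappa)=z'_\kappa(1+x_\kappa)&=0,\\
\sum\nolimits_cz_c+\sum\nolimits_a(u'_a+u''_a)&=0,&\sum\nolimits_\kappa z'_\kappa+\sum\nolimits_au''_a&=0.
\end{align*}
These are $r=35s+2$ equations, so $r+k<99s$. The first row says that each of $u'$ and $u''$ is zero or a unit vector. Together with $x=Xu$ this leaves four cases.
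\begin{itemize}
\item If $u'=u''=0$, then all variables vanish.
\item If $u'=0\ne u''$, then $y=0$ and $z=0$, while $\sum z_c=1$. There is no solution.
\item If $u'$ is the $a$th unit vector and $u''=0$, then $x$ is the $a$th column of $X$ and $y'=z'=0$. The vector $z$ must have odd weight and be supported on the clauses of block $a$ that $x$ violates. So there is a solution iff (i) fails for $a$.
\item If $u'$ and $u''$ are the $a$th and $a'$th unit vectors, then $x$ is the sum of the two columns, and we may take $z=0$. The vector $z'$ must have odd weight and be supported on the $\kappa$ with $(a,a')\in I_\kappa$ and $x_\kappa=1$. So there is a solution iff (ii) fails for $(a,a')$.
\end{itemize}
Hence $X$ is good iff it fulfills (i) and (ii).
\end{proof}

\section{Lower Bounds for the Subgroup Search}\label{sec:final}

\subsection{Multiplication Tables}
\begin{proof}[Proof of theorem~\ref{th:main}]
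Let a sparse formula with $L$ clauses and a number $t$ be given. Lemma~\ref{lem:SAT}, lemma~\ref{lem:system} and theorem~\ref{th:transfer} produce, in time $2^{\cO(t\sqrt L)}$, a number $B$ and the table of a $2$-group $G$ of class at most $3$ with $\log|G|=\Theta(t\sqrt L)$. We have $\bg(G)\ge B$ if the formula is satisfiable, and $\bg(G)\le2^{-t/6}B$ if it is not. So any approximation of $\bg(G)$ within a factor less than $2^{t/6}$ decides satisfiability.

(1) Fix $t>6\log\gamma$. An algorithm with running time $\cO(|G|^{c\log|G|})$ then decides satisfiability in time $2^{\cO(ct^2L)+\cO(t\sqrt L)}$. For small $c$ this contradicts lemma~\ref{lem:ETH}.

(2) Take $t=\lceil\sigma\sqrt L\rceil$ with a constant $\sigma>0$. For large $L$ we have $\log|G|=\Theta(\sigma L)$, and the factor $2^{o(\sqrt{\log|G|})}$ is less than $2^{t/6}$. A polynomial-time algorithm then decides satisfiability in time $2^{\cO(\sigma L)}$, with a constant that does not depend on $\sigma$. For small $\sigma$ this contradicts lemma~\ref{lem:ETH}.
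\end{proof}

A single triple can be tested in polynomial time. So the theorem also limits every refinement of the filters in \cite[Sec.~2 and 3]{HM}.

\begin{OB}
Under ETH, no algorithm with running time $|G|^{o(\log|G|)}$ computes from every multiplication table a list of triples of subgroups that contains a TPP triple of size $\bg(G)$.
\end{OB}

\subsection{Power-commutator Presentations}
\begin{proof}[Proof of theorem~\ref{th:pc}]
For a 3-CNF formula $\Psi(x,y)$, it is $\Sigma_2^p$-complete to decide whether there is an $x$ such that no $y$ satisfies $\Psi(x,y)$, see \cite{Stockmeyer}. We build a matrix problem with the variables $x$, $y$, a single bit $u$, and one variable $z_c$ for each clause $c$. To a positive literal $v$ we attach the linear form $u+v$, and to a negative literal $\neg v$ the form $v$. Let $f_{c,1},f_{c,2},f_{c,3}$ be the forms of the clause $c$. The equations of $q_0$ are
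\[
y_l(1+u)=0,\qquad z_c+f_{c,1}f_{c,2}=0,\qquad z_cf_{c,3}=0.
\]
If $N$ is the number of variables, then $r+k\le2N$. A matrix $X$ is now a single column. For $u=0$ the equations and $x=Xu$ force all variables to vanish. For $u=1$ the solutions correspond to the $y$ that satisfy $\Psi(X,y)$. So a good matrix exists iff the answer is yes.

We apply lemma~\ref{lem:system} and theorem~\ref{th:transfer} with $t=N^d$, where $d$ is a constant with $(d+1)(1-\varepsilon)<d$. This takes polynomial time and gives $\log|G|=\cO(N^{d+1})$. For large $N$ the gap $2^{t/6}$ exceeds $2^{(\log|G|)^{1-\varepsilon}}$.
\end{proof}

\subsection{Further Questions}
\noindent Our bounds concern the worst case, and the groups we construct are far larger than those tabulated in \cite{HM}. The proof leaves three questions open. Does theorem~\ref{th:main} hold for groups of class $2$? Is it equally hard to decide whether $\bg(G)>|G|$? What is the complexity of the corresponding capacity for arbitrary subsets?

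\end{document}
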